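# Stochastic Losses Are Almost the Hardest: Tight Full-Information Regret Bounds for Every Policy Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the full-information variant of the mediator feedback problem. In each of $T$ rounds, a learner picks one of $N$ known distributions (policies) over $K$ outcomes and then sees the loss of every outcome. Eldowa et al. (2024) bound the adversarial regret through the Shannon capacity of the policy set. We determine how much can be gained by assuming that the losses are i.i.d. For every policy set, the stochastic minimax regret is at least the adversarial one divided by $O\big(\sqrt{1+\log\min\{T,\log_2 N,\log_2 K\}}\big)$. The proof turns an arbitrary adversary into independent noise by means of a random superposition code. An explicit example shows that this factor is optimal, up to a constant, for all $N$, $K$, and $T$. Finally, we exhibit two policy sets with the same Shannon capacity, the same chi-squared capacity, and the same radius in every $f$-divergence, whose minimax regrets have different orders. No regret bound built from these quantities can therefore be tight for all policy sets.

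## 1. Introduction

In prediction with expert advice, the hardest losses are essentially independent coin flips (Cesa-Bianchi et al., 1997). The minimax regret has the same order whether the losses are i.i.d. or chosen by an adversary. This fails in general online learning. For threshold classifiers on $N$ points and large $T$, the regret is of order $\sqrt T$ on i.i.d. data and $\sqrt{T\log N}$ on adversarial data (Ben-David et al., 2009).

This work concerns a model lying between these two. The learner is given a set $\Theta$ of policies, each a distribution over a common set of outcomes. It must play a member of $\Theta$, and it competes with the best member. Losses are assigned to outcomes, so overlapping policies have related losses. Under mediator feedback, the learner sees one sampled outcome and its loss. We consider the full-information variant, in which the whole loss vector is revealed.

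This variant contains prediction with expert advice, where the policies are point masses. After rescaling, it also contains online combinatorial optimization over actions of a fixed cardinality with coordinate-wise bounded losses (Koolen et al., 2010; Audibert et al., 2014). We ask whether i.i.d. losses remain the hardest ones for an arbitrary policy set, and whether an information capacity can tell how hard a given set is.

### 1.1 Prior Results

Eldowa et al. (2024) view $\Theta$ as a channel from policies to outcomes. Under mediator feedback, they bound the regret using the chi-squared capacity $\mathcal C(\Theta)$ of this channel, refining a bound of McMahan and Streeter (2009). They also prove nearly matching lower bounds for three families of policy sets, always with i.i.d. losses.

Under full information (their Section 7), they prove the bound $\sqrt{2\,\mathcal C_{\mathrm{KL}}(\Theta)T}$, where $\mathcal C_{\mathrm{KL}}$ is the Shannon capacity. They note that it is tight in two extreme cases that reduce to the experts problem. They give no lower bound for general policy sets.

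The adversarial minimax regret is governed by a supremum over martingales, the sequential Rademacher complexity (Abernethy et al., 2009; Rakhlin et al., 2015). The stochastic one is governed by the classical Rademacher complexity. The best comparison we know of that holds for all policy sets is the elementary one. If $d$ is the $\ell_1$ diameter of $\Theta$, exponential weights has regret $O(d\sqrt{T\log N})$, while the two furthest policies force regret $\Omega(d\sqrt T)$ on i.i.d. losses. This leaves a factor $\sqrt{\log N}$, the same as for thresholds. We are not aware of an earlier family of policy sets on which the two minimax regrets have different orders.

### 1.2 Contributions

Let $R^{\mathrm{adv}}_T$ and $R^{\mathrm{sto}}_T$ denote the two minimax regrets, and define

$$J=J(N,K,T):=1+\big\lfloor \log_2\min\{T,\ \log_2N,\ \log_2K\}\big\rfloor .$$

In Section 3, we prove that every policy set satisfies

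$$R_T^{\mathrm{sto}}\ \ge\ \frac{R_T^{\mathrm{adv}}}{1260\sqrt J}.$$

The factor $\sqrt{\log N}$ thus drops to $\sqrt{\log\log N}$. It is also $O(\sqrt{\log T})$, however many policies and outcomes there are.

In Section 4, we construct policy sets with stochastic regret of order $\sqrt T$ and adversarial regret of order $\sqrt{T\log\log N}$. The largest possible ratio is therefore $\Theta(\sqrt J)$ for all $N$, $K$, and $T$. On these sets, the capacity bound is of order $(\log N)^{1/4}\sqrt T$.

In Section 5, we show that this looseness cannot be removed by changing the divergence. A second policy set shares both capacities and every $f$-radius with the first, yet has regret of order $\sqrt T\log\log N$ in both regimes.

We make no attempt to optimize the constants.

### 1.3 Additional Related Works

Srebro et al. (2011) and Gatmiry et al. (2024) show that regularized algorithms are (nearly) optimal for general online linear optimization. Negrea et al. (2021) obtain bounds for the experts problem in terms of a root-logarithmic $f$-divergence, which refine KL bounds. Fan et al. (2025) determine the minimax regret of every subset of $\{0,1\}^K$ within a factor $\sqrt{\log K}$. They normalize the loss of each action rather than of each coordinate, so their game is different from ours.

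In the language of Banach spaces, we compare the equal-norm martingale and Rademacher type 2 constants of an operator defined on $\ell_\infty^K$. No dimension-free comparison of these constants holds for general spaces (James, 1978); see Wenzel (2002) for martingale type of operators. The closest result in spirit is due to Montgomery-Smith and Talagrand (1991). They bound the cotype 2 constant of an operator on $\ell_\infty^K$ by $O(\log\log K)$ times its $(2,1)$-summing norm.

Our proofs borrow three ideas: superposition codes (Cover, 1972), pairwise independent hashing (Carter and Wegman, 1979), and the doubly exponential scales of generic chaining (Talagrand, 2014).

## 2. Preliminaries

We first recall the information measures that appear in Section 5, and then state the problem.

### 2.1 Information Theory Background

For a convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, let $D_f(P\|Q)=\sum_xQ(x)f(P(x)/Q(x))$, with the usual limiting conventions at zero. Each summand is convex in $Q(x)$. The *$f$-radius* of a set $\Theta$ of distributions is

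$$r_f(\Theta):=\inf_q\max_{\theta\in\Theta}D_f(\theta\|q).$$

For $f(u)=u\ln u$, this is the Shannon capacity $\mathcal C_{\mathrm{KL}}(\Theta)$. The measures of McMahan and Streeter (2009) and of Eldowa et al. (2024) are, respectively,

$$\mathcal S(\Theta):=\sum_x\max_\theta\theta(x),\qquad \mathcal C(\Theta):=\sup_\tau\sum_x\frac{\sum_\theta\tau(\theta)\theta(x)^2}{\sum_\theta\tau(\theta)\theta(x)}-1 .$$

Here $\tau$ ranges over distributions on $\Theta$, and $0/0=0$.

### 2.2 Problem Setting

Let $\Theta$ be a set of $N\ge2$ distributions over $K$ outcomes. Loss vectors $\ell_1,\dots,\ell_T\in[0,1]^K$ are generated before the game starts. In round $t$, the learner chooses $\vartheta_t\in\Theta$, possibly at random, and then observes $\ell_t$. The regret is

$$R_T:=\mathbb E\sum_{t=1}^T\langle\vartheta_t,\ell_t\rangle-\min_{\theta\in\Theta}\mathbb E\sum_{t=1}^T\langle\theta,\ell_t\rangle .$$

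We write $R^{\mathrm{adv}}_T(\Theta)$ for its minimax value over all loss sequences. We write $R^{\mathrm{sto}}_T(\Theta)$ for its minimax value over i.i.d. sequences with an unknown law, which may correlate the losses of different outcomes. Clearly $R^{\mathrm{sto}}_T\le R^{\mathrm{adv}}_T$.

Define $h(z):=\max_{\theta\in\Theta}\langle\theta,z\rangle$, which is subadditive and positively homogeneous, and let $d:=\max_{\theta,\theta'}\|\theta-\theta'\|_1$. With $\epsilon_1,\epsilon_2,\dots$ denoting independent uniform signs, set

$$\mathfrak R_T:=\max_{z_1,\dots,z_T\in[-1,1]^K}\mathbb E\,h\Big(\sum_t\epsilon_tz_t\Big),\qquad \mathfrak M_T:=\sup\ \mathbb E\,h\Big(\sum_tZ_t\Big).$$

The supremum is over martingale difference sequences $Z_1,\dots,Z_T\in[-1,1]^K$ on finite probability spaces. If the $Z_t\in[-1,1]^K$ are independent and symmetric, then $(Z_t)_t$ has the law of $(\epsilon_tZ_t)_t$, and so

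$$\mathbb E\,h\Big(\sum_tZ_t\Big)\le\mathfrak R_T. \tag{1}$$

We use Khintchine's inequality in the form $\mathbb E|\epsilon_1+\dots+\epsilon_m|\ge\sqrt{m/2}$ (Szarek, 1976). For an integer $k\ge1$ and a real $L\ge k$, it gives

$$k\,\mathbb E|\epsilon_1+\dots+\epsilon_{\lfloor L/k\rfloor}|\ge\tfrac12\sqrt{kL}. \tag{2}$$

The next lemma collects standard facts. Appendix A proves it with the stated constants.

**Lemma 1.** *For every policy set and all integers $T,m\ge1$:*

*(a) $\mathfrak R_T$ is non-decreasing in $T$, $\ \mathfrak R_1=d/2$, $\ \mathfrak R_{mT}\ge\sqrt{m/2}\,\mathfrak R_T$, and $\mathfrak R_{3T}\ge\frac32\mathfrak R_T$;*

*(b) $\frac12\mathfrak M_T\le R_T^{\mathrm{adv}}\le\mathfrak M_T$;*

*(c) $\frac1{12}\mathfrak R_T\le R_T^{\mathrm{sto}}\le5\,\mathfrak R_T$.*

## 3. A Lower Bound for Every Policy Set

By Lemma 1, it suffices to imitate an arbitrary martingale by a sum of independent vectors. We first do this at constant cost for martingales whose jumps become larger and much rarer at every step. We then decompose a general martingale into few of these.

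### 3.1 Simulating a Martingale by a Superposition Code

The construction grows a random tree of possible continuations of the martingale, which serves as a codebook. Each outcome is decoded to the deepest node at which its coordinate jumps. Jumps are rare enough that different nodes seldom compete for an outcome, so all depths of the tree can use the same $T$ rounds.

**Lemma 2.** *Let $k_1,\dots,k_m\le T$ be positive integers with $k_{s+1}\ge2k_s$. Let $(\mathcal F_s)_{s=0}^m$ be a filtration on a finite probability space, and write $\mathbb E_s=\mathbb E[\,\cdot\mid\mathcal F_s]$. Suppose that $g_s\in\mathbb R^K$ is $\mathcal F_s$-measurable and that, for all $s\in[m]$ and all outcomes $x$,*

$$|g_s(x)|\le\sqrt{k_s},\qquad \mathbb P\big(g_s(x)\ne0\mid\mathcal F_{s-1}\big)\le p_s:=2^{-4k_s}.$$

*Then $Y_s:=\sum_{r\le s}(g_r-\mathbb E_{r-1}g_r)$ satisfies $\mathbb E\,h(Y_m)\le21\,\mathfrak R_T/\sqrt T$.*

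**Proof.** *Flags.* Adjoin independent uniform variables $U_s\in[0,1]$ to the filtration, with $U_s$ revealed at step $s$. Let $q_s(x)=\mathbb P(g_s(x)\ne0\mid\mathcal F_{s-1})$. Set $b_s(x)=1$ if $g_s(x)\neq0$ or $U_s\le(p_s-q_s(x))/(1-q_s(x))$, and set $b_s(x)=0$ otherwise. Then $\mathbb E_{s-1}b_s(x)=p_s$, so

$$\bar b_s(x):=\frac{1-b_s(x)}{1-p_s}\qquad\text{satisfies}\qquad\mathbb E_{s-1}\bar b_s(x)=1 .$$

In what follows, products of vectors are taken coordinate-wise.

Wherever $b_s=0$, the coordinate of $Y_s$ equals that of the $\mathcal F_{s-1}$-measurable vector $Y_{s-1}-\mathbb E_{s-1}g_s$. Hence

$$(1-b_s)Y_s=\bar b_s\,\mathbb E_{s-1}[(1-b_s)Y_s]=\bar b_s\big(Y_{s-1}-\mathbb E_{s-1}[b_sY_s]\big).$$

Rearranging gives

$$b_sY_s-\bar b_s\,\mathbb E_{s-1}[b_sY_s]=Y_s-\bar b_sY_{s-1}. \tag{3}$$

*The codebook.* Consider a rooted tree of depth $m$ in which each node at depth $s-1$ has $2^{k_s}$ children, labelled by $\{-1,1\}^{k_s}$. Write $|v|$ for the depth of a node $v$. There are at most $2^{2k_s}$ nodes at depth $s$. Over all non-root nodes, we therefore have

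$$\sum_vp_{|v|}\le\sum_{k\ge1}4^{-k}=\frac13,\qquad\text{and so}\qquad\prod_v(1-p_{|v|})\ge\frac23. \tag{4}$$

Let $\omega_s$ be the full history of the process up to step $s$, including $U_1,\dots,U_s$. Mark the root with a draw of $\omega_0$. Recursively, mark each node at depth $s$ with an independent draw of $\omega_s$ conditioned on the mark of its parent. The marks along any fixed branch have the law of the original process. The mark of $v$ determines vectors $Y_v$, $b_v$, and $\bar b_v$.

*The noise.* For each node $u$ at depth $s-1$ and each $i\in[k_s]$, let $\Xi_{u,i}$ be a sum of $\lfloor T/k_s\rfloor$ uniform signs. All these signs are independent of each other and of the marks. For the child $v$ of $u$ with label $\sigma$, put

$$G_v:=\sum_{i=1}^{k_s}\sigma_i\,\Xi_{u,i}.$$

Node $u$ owns at most $T$ signs; assign them to distinct rounds. Then $G_v=\sum_{t=1}^T\xi_{t,v}$, where the vectors $(\xi_{t,v})_v$ are independent across $t$, symmetric, and have entries in $\{-1,0,1\}$.

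The noise selects a branch $\pi=(v_0,\dots,v_m)$, starting from the root $v_0$. The node $v_s$ is the child of $v_{s-1}$ with label $(\operatorname{sign}\Xi_{v_{s-1},i})_i$, where ties are broken by fresh fair coins. Let $\mu_s:=k_s\mathbb E|\Xi_{u,1}|$ for $|u|=s-1$. By (2), $\mu_s\ge\frac12\sqrt{k_sT}$.

The $G_v$ sum to zero over the children of any node. Also, the event that $\pi$ equals a given branch involves only the signs of the $\Xi_{u,i}$ for $u$ on that branch. Consequently,

$$\mathbb E[G_{v_s}\mid\pi]=\mu_s,\qquad\sum_{v\text{ sibling of }v_s}\mathbb E[G_v\mid\pi]=-\mu_s, \tag{5}$$

and $\mathbb E[G_v\mid\pi]=0$ whenever the parent of $v$ is not on $\pi$.

*The decoder.* For non-root $v$, define the vectors

$$\alpha_v:=\frac{b_vY_v}{\mu_{|v|}}\prod_{w\ne v,\ |w|\ge|v|}\bar b_w,\qquad\text{and let}\qquad W:=\sum_vG_v\,\alpha_v .$$

If $\alpha_v(x)\neq0$, then $v$ is the only node of depth at least $|v|$ whose flag at $x$ equals one. For each $x$, there is at most one such node. Moreover, for $|v|=s$,

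$$|Y_v(x)|\le2\sum_{r\le s}\sqrt{k_r}\le7\sqrt{k_s}.$$

Together with (4), this gives $\sum_v|\alpha_v(x)|\le21/\sqrt T$. Given the marks, $W$ is thus $21/\sqrt T$ times a sum of $T$ independent symmetric vectors in $[-1,1]^K$. By (1),

$$\mathbb E\,h(W)\le21\,\mathfrak R_T/\sqrt T. \tag{6}$$

*Recovering the martingale.* Let $\mathcal A$ be the $\sigma$-algebra generated by $\pi$ and the marks on $\pi$. From now on, $Y_s$, $b_s$, and $\bar b_s$ refer to the mark of $v_s$. Since $\pi$ is independent of the marks, these have their original joint law. Also,

$$\mathbb E[W\mid\mathcal A]=\sum_v\mathbb E[G_v\mid\pi]\;\mathbb E[\alpha_v\mid\mathcal A].$$

Only the nodes $v_s$ and their siblings contribute.

A node off $\pi$ has no descendant on $\pi$. Given $\mathcal A$, the marks off $\pi$ are therefore still generated from their parents as above. Integrate them out one depth at a time, starting from the deepest. Every factor $\bar b_w$ with $w$ off $\pi$ integrates to one. For every sibling $v$ of $v_s$, we obtain

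$$\mathbb E[\alpha_{v_s}\mid\mathcal A]=\frac{b_sY_s}{\mu_s}\prod_{r>s}\bar b_r,\qquad \mathbb E[\alpha_v\mid\mathcal A]=\frac{\mathbb E_{s-1}[b_sY_s]}{\mu_s}\prod_{r\ge s}\bar b_r .$$

Using (5) and then (3),

$$\mathbb E[W\mid\mathcal A]=\sum_{s=1}^m\big(b_sY_s-\bar b_s\mathbb E_{s-1}[b_sY_s]\big)\prod_{r>s}\bar b_r=\sum_{s=1}^m\Big(Y_s\prod_{r>s}\bar b_r-Y_{s-1}\prod_{r\ge s}\bar b_r\Big)=Y_m .$$

The last sum telescopes, and $Y_0=0$. Jensen's inequality and (6) finish the proof. ∎

### 3.2 Comparing the Two Regimes

We now cut a general martingale into $J$ blocks of time and $J$ ranges of magnitude. Treating the $J^2$ cells separately would cost a factor $J^{3/2}$. Lemma 2 handles a whole diagonal of cells at the price of one, which reduces the cost to $\sqrt J$.

**Theorem 3.** *For every set $\Theta$ of $N$ policies over $K$ outcomes and every $T\ge1$, with $J=J(N,K,T)$,*

$$\mathfrak M_T\le105\sqrt J\;\mathfrak R_T,\qquad\text{and hence}\qquad R^{\mathrm{sto}}_T(\Theta)\ge\frac{R_T^{\mathrm{adv}}(\Theta)}{1260\sqrt J}.$$

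**Proof.** The second claim follows from the first by Lemma 1.

Let $n=\min\{N,K\}$, so that $2^{J-1}\le\min\{T,\log_2n\}<2^J$. In particular, $J\le T$. Fix a martingale difference sequence $Z_1,\dots,Z_T\in[-1,1]^K$. Split the rounds into $J$ consecutive blocks of length at most $\beta^2:=\lceil T/J\rceil\le2T/J$.

Let $\mathcal F_s$ be the history at the end of block $s$, and let $S_s$ be the sum of the $Z_t$ in that block divided by $\beta$. Azuma's inequality gives

$$\mathbb P\big(|S_s(x)|>u\mid\mathcal F_{s-1}\big)\le2e^{-u^2/2}. \tag{7}$$

For $j\in[J+1]$, let $k_j=2^{j-1}$ and $u_j=3\sqrt{k_j}$. Let $\kappa_j$ clip each coordinate to $[-u_j,u_j]$. Decompose $S_s=\sum_{j=0}^{J+1}f_{s,j}$, where

$$f_{s,0}=\kappa_1(S_s),\qquad f_{s,j}=\kappa_{j+1}(S_s)-\kappa_j(S_s)\ \ (j\in[J]),\qquad f_{s,J+1}=S_s-\kappa_{J+1}(S_s).$$

Put $\gamma_{s,j}=f_{s,j}-\mathbb E_{s-1}f_{s,j}$. Since $\mathbb E_{s-1}S_s=0$, we have $\sum_tZ_t=\beta\sum_{s,j}\gamma_{s,j}$. We bound three groups of terms and combine them by the subadditivity of $h$.

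*The levels $j\in[J]$.* Here $|f_{s,j}(x)|\le u_{j+1}-u_j\le\frac54\sqrt{k_j}$. By (7),

$$\mathbb P\big(f_{s,j}(x)\ne0\mid\mathcal F_{s-1}\big)\le2e^{-9k_j/2}\le2^{-4k_j}.$$

Partition the pairs $(s,j)\in[J]^2$ into $2J-1$ diagonals according to $j-s$. Along a diagonal, $s$ increases by one and $k_j\le T$ doubles at each step. Lemma 2 therefore applies to the vectors $\frac45f_{s,j}$. The sum of the $\gamma_{s,j}$ over a diagonal has expected $h$-value at most $27\,\mathfrak R_T/\sqrt T$.

*The level $j=0$.* Fix $\theta_0\in\Theta$. Every centered random vector $\gamma$ satisfies $\mathbb E\,h(\gamma)=\mathbb E\max_\theta\langle\theta-\theta_0,\gamma\rangle$. As $\|\gamma_{s,0}\|_\infty\le6$, we get $\mathbb E\,h(\gamma_{s,0})\le6d$.

*The level $j=J+1$.* If $2^J>T$, then $|S_s(x)|\le\beta\le\sqrt T<u_{J+1}$, and this term vanishes. Otherwise $2^J>\log_2n$. With $u=u_{J+1}=3\cdot2^{J/2}>4$, inequality (7) gives

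$$\mathbb E|\gamma_{s,J+1}(x)|\le2\int_u^\infty2e^{-y^2/2}\,dy\le\frac4u\,e^{-u^2/2}\le\frac1n .$$

Furthermore, $\sum_x\max_\theta|\theta(x)-\theta_0(x)|\le nd$. Indeed, each of the $K$ terms is at most $d$, and the sum is also at most $\sum_\theta\|\theta-\theta_0\|_1\le Nd$. Hence $\mathbb E\,h(\gamma_{s,J+1})\le d$.

By Lemma 1(a), $7d=14\,\mathfrak R_1\le20\,\mathfrak R_T/\sqrt T$. Adding the three contributions,

$$\mathbb E\,h\Big(\sum_tZ_t\Big)\le\beta\,(54J+20J)\,\frac{\mathfrak R_T}{\sqrt T}\le74\sqrt{2J}\;\mathfrak R_T\le105\sqrt J\;\mathfrak R_T .\qquad∎$$

The proof of the first inequality never uses that the policies are distributions. That inequality thus holds for every finite subset of $\mathbb R^K$ with at least two points. What matters is that the losses range over a cube, so that each outcome can be decoded separately.

## 4. A Matching Example

The code in Lemma 2 settles a few bits first and many bits last. We now build a channel that can only be decoded in the opposite order. An adversary who adapts the losses to their own past can follow that order, whereas independent noise cannot.

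Fix $m\ge1$. For $j\in[m]$, let

$$k_j=2^{j-1},\qquad M_j=2^{k_j},\qquad\lambda_j=\frac{1}{\Lambda\sqrt{k_j}},\qquad\text{where}\quad\Lambda=\sum_{j=1}^m\frac1{\sqrt{k_j}}\in[1,3.5).$$

The $\lambda_j$ sum to one. A *message* is a tuple $y=(y_1,\dots,y_m)$ with $y_j\in\mathbb F_2^{k_j}$. We write $y_{>j}$ and $y_{\ge j}$ for its suffixes, viewed as binary vectors.

The outcomes fall into $m$ groups. Group $j$ consists of the triples $(j,A,c)$, where $c\in\mathbb F_2^{k_j}$ and $A$ is a binary matrix with $k_j$ rows and $k_{j+1}+\dots+k_m$ columns. For $j=m$, the matrix is empty.

The policy $\theta_y$ draws $j$ with probability $\lambda_j$, draws $A$ uniformly, and outputs

$$(j,\ A,\ y_j+Ay_{>j}).$$

Each part of the message is thus masked by a hash of the longer parts. Let $\Theta_m$ be the set of these policies. They are distinct, as one sees by taking $A=0$. Their number is $N=2^{2^m-1}$, and the number of outcomes satisfies $K\le m\,2^{2^{2m-1}}\le2^{4^m}$.

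**Theorem 4.** *For every $m\ge1$ and $T\ge m2^{m-1}$,*

$$R_T^{\mathrm{sto}}(\Theta_m)\le120\sqrt T\qquad\text{and}\qquad\tfrac1{14}\sqrt{mT}\le R_T^{\mathrm{adv}}(\Theta_m)\le2520\sqrt{mT}.$$

**Proof.** We show that $\mathfrak M_T\ge\sqrt{mT}/7$ and $\mathfrak R_T\le24\sqrt T$. All claims then follow from Lemma 1 and Theorem 3, since $J(N,K,T)\le m$.

*The martingale.* We generate a message $y$ in $m$ phases, in the order $j=m,m-1,\dots,1$. When phase $j$ starts, $y_{>j}$ is already determined. The phase has $k_j$ segments of $\lfloor T/(mk_j)\rfloor$ rounds each. In a round $t$ of segment $i$, let

$$Z_t(j,A,c)=\epsilon_t\,(-1)^{(c+Ay_{>j})_i},$$

and let $Z_t$ vanish on the other groups. At the end of the segment, choose the $i$-th bit of $y_j$ so that $(-1)^{(y_j)_i}\sum_t\epsilon_t\ge0$, where the sum is over the segment. Set $Z_t=0$ in any leftover rounds.

This is a martingale difference sequence. In segment $i$ of phase $j$, the final message satisfies $\langle\theta_y,Z_t\rangle=\lambda_j\epsilon_t(-1)^{(y_j)_i}$. By (2) with $L=T/m$,

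$$\mathfrak M_T\ge\mathbb E\Big\langle\theta_y,\sum_tZ_t\Big\rangle\ge\sum_{j=1}^m\frac{\lambda_j}2\sqrt{\frac{k_jT}m}=\frac{\sqrt{mT}}{2\Lambda}\ge\frac{\sqrt{mT}}7 .$$

*An orthogonality estimate.* Call $v=y_{\ge j}$ a suffix of level $j$. Equip group $j$ with the uniform probability measure and the corresponding inner product $\langle\cdot,\cdot\rangle_j$. Define

$$\rho_v(A,c)=M_j\,\mathbb I\{c=y_j+Ay_{>j}\},\qquad\varphi_v(z)=\langle\rho_v-1,z\rangle_j .$$

Then $\langle\theta_y,z\rangle=\sum_j\lambda_j\varphi_{y_{\ge j}}(z)+\sum_j\lambda_j\langle1,z\rangle_j$. The last sum does not depend on $y$.

For two suffixes $v=y_{\ge j}$ and $v'=y'_{\ge j}$ of level $j$,

$$\langle\rho_v,\rho_{v'}\rangle_j=M_j\,\mathbb P_A\big(A(y_{>j}+y'_{>j})=y_j+y'_j\big).$$

This equals $1$ if $y_{>j}\ne y'_{>j}$, and it equals $M_j\mathbb I\{y_j=y_j'\}$ otherwise. The Gram matrix of the functions $\rho_v-1$ is therefore block diagonal, with blocks $M_jI-\mathbf 1\mathbf 1^\top$. Its operator norm is at most $M_j$. For every $z\in[-1,1]^K$, it follows that

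$$\sum_{v\text{ of level }j}\varphi_v(z)^2\le M_j,\qquad\text{and clearly}\qquad|\varphi_v(z)|\le2. \tag{8}$$

*Independent noise.* Fix $z_1,\dots,z_T\in[-1,1]^K$. Let $X_v=T^{-1/2}\sum_t\epsilon_t\varphi_v(z_t)$ and $\sigma_v^2=\mathbb EX_v^2$. Then

$$\mathbb E\,h\Big(\sum_t\epsilon_tz_t\Big)=\sqrt T\ \mathbb E\max_y\sum_j\lambda_jX_{y_{\ge j}} .$$

By (8), $\sigma_v\le2$, and the $\sigma_v^2$ of level $j$ sum to at most $M_j$. Call a suffix of level $j$ *heavy* if $\sigma_v>1/M_j$, and *light* otherwise. Level $j$ has at most $M_j^3$ heavy suffixes.

Let $L_j$ be the largest $|X_v|$ over the light suffixes of level $j$, or zero if there are none. Since $\mathbb EX_v^4\le3\sigma_v^4$,

$$\mathbb EL_j\le\Big(3\sum_{v\text{ light}}\sigma_v^4\Big)^{1/4}\le(3/M_j)^{1/4}\le1.2 .$$

A heavy suffix $v=y_{\ge i}$ determines $y_{\ge j}$ for all $j\ge i$, so we may define $H_v=\sum_{j\ge i}\lambda_jX_{y_{\ge j}}$. This is a Rademacher sum with standard deviation at most $2\sum_{j\ge i}\lambda_j\le7/\sqrt{k_i}$.

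Let $H$ be the maximum of zero and all the $H_v$. For $r\ge3$, Hoeffding's inequality and a union bound give

$$\mathbb P(H>7r)\le\sum_i2^{3k_i}e^{-k_ir^2/2}\le\sum_{k\ge1}e^{-kr^2/4}\le2e^{-r^2/4}.$$

Hence $\mathbb EH\le7\big(3+\int_3^\infty2e^{-r^2/4}dr\big)\le22.1$.

Given $y$, split the sum over $j$ at the smallest level where the suffix of $y$ is heavy, if there is one. All earlier levels are light, so

$$\sum_j\lambda_jX_{y_{\ge j}}\le H+\sum_j\lambda_jL_j .$$

Taking the maximum over $y$ and then expectations yields $\mathfrak R_T\le24\sqrt T$. ∎

Theorems 3 and 4 determine the largest possible gap between the two regimes for all values of the parameters.

**Corollary 5.** *For all $N,K\ge2$ and $T\ge1$, over policy sets with at most $N$ policies and at most $K$ outcomes,*

$$\frac{\sqrt{J(N,K,T)}}{3360}\ \le\ \sup_\Theta\frac{R_T^{\mathrm{adv}}(\Theta)}{R_T^{\mathrm{sto}}(\Theta)}\ \le\ 1260\sqrt{J(N,K,T)} .$$

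**Proof.** The upper bound is Theorem 3, as $J$ is monotone in $N$ and $K$. The ratio is always at least one, which settles the lower bound for $J\le2$.

For $J\ge3$, take $m=\lfloor(J-1)/2\rfloor\ge J/4$. Then $4^m\le2^{J-1}\le\min\{T,\log_2N,\log_2K\}$. So $\Theta_m$ is admissible and $T\ge m2^{m-1}$. By Theorem 4, its ratio is at least $\sqrt m/1680$. ∎

## 5. An Impossibility Result for Capacities

We now remove the masks. On the same outcomes, let $\theta'_y$ draw $j$ and $A$ as before and output $(j,A,y_j)$. Denote the resulting policy set by $\Theta'_m$. The next theorem shows that the information measures of Section 2.1 cannot distinguish it from $\Theta_m$, although it is harder to learn.

**Theorem 6.** *The sets $\Theta_m$ and $\Theta_m'$ have the same numbers of policies and outcomes, the same values of $\mathcal S$ and $\mathcal C$, and the same $f$-radius for every $f$. Their common Shannon capacity is $\sum_j\lambda_j\ln M_j$. Nevertheless, for $T\ge2^{m-1}$,*

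$$\tfrac1{84}\,m\sqrt T\le R_T^{\mathrm{sto}}(\Theta'_m)\le R_T^{\mathrm{adv}}(\Theta'_m)\le m\sqrt T .$$

**Proof.** Let $K_j$ be the size of group $j$, and let $\nu_j=\lambda_jM_j/K_j$. Both sets have the following three properties:

- On group $j$, every policy takes only the values $0$ and $\nu_j$.
- Each policy is nonzero on a fraction $1/M_j$ of group $j$.
- Each outcome of group $j$ is in the support of a fraction $1/M_j$ of the policies.

In the definition of $\mathcal C$, the ratio at an outcome of group $j$ is therefore either $0$ or $\nu_j$. It is $\nu_j$ when $\tau$ has full support. So both sets satisfy $\mathcal C+1=\mathcal S=\sum_j\lambda_jM_j$.

For the radii, define the convex functions

$$F_j(u)=\frac{1}{M_j}\,u f(\nu_j/u)+\Big(1-\frac1{M_j}\Big)u f(0).$$

Given $q$, let $\bar q$ be obtained by averaging $q$ within each group, and let $\bar q_j$ be its value on group $j$. For either policy set, the third property and Jensen's inequality give

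$$\max_\theta D_f(\theta\|q)\ge\frac1N\sum_\theta D_f(\theta\|q)=\sum_j\ \sum_{x\text{ in group }j}F_j(q(x))\ge\sum_jK_jF_j(\bar q_j).$$

By the second property, the right-hand side equals $D_f(\theta\|\bar q)$ for every policy $\theta$. Thus $r_f=\inf_{\bar q}\sum_jK_jF_j(\bar q_j)$ for both sets. For the KL-divergence, the objective is $\sum_j\lambda_j\ln\big(\lambda_jM_j/(K_j\bar q_j)\big)$. It is minimized at $K_j\bar q_j=\lambda_j$, which gives the stated capacity.

For the lower bound on the regret, all groups of $\Theta_m'$ can be played at once. Take independent signs $\epsilon_{t,j}$. For each $j$, form $k_j$ disjoint segments of $\lfloor T/k_j\rfloor$ rounds. In segment $i$, set $Z_t(j,A,c)=\epsilon_{t,j}(-1)^{c_i}$, and set $Z_t$ to zero on group $j$ in leftover rounds.

The vectors $Z_t$ are independent and symmetric. Choosing each bit of $y$ according to the sign of the sum over its segment, we get from (1) and (2) that

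$$\mathfrak R_T\ge\sum_j\frac{\lambda_j}2\sqrt{k_jT}=\frac{m\sqrt T}{2\Lambda}\ge\frac{m\sqrt T}{7}.$$

Lemma 1(c) then gives the lower bound.

For the upper bound, the loss of $\theta'_y$ is $\sum_j\lambda_j\mathbb E_A\,\ell_t(j,A,y_j)$. The learner can choose each $y_j$ by a separate copy of exponential weights over $M_j$ experts. That copy has regret at most $\sqrt{(T/2)\ln M_j}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). The total is at most $\sum_j\lambda_j\sqrt{k_jT}\le m\sqrt T$. ∎

Since $m$ is of order $\log\log N$ and the common Shannon capacity is of order $\sqrt{\log N}$, the orders for $T\ge m2^{m-1}$ are as follows.

| Policy set | Stochastic regret | Adversarial regret | $\sqrt{2\,\mathcal C_{\mathrm{KL}}T}$ |
|---|---|---|---|
| $\Theta_m$ | $\sqrt T$ | $\sqrt{T\log\log N}$ | $\sqrt T(\log N)^{1/4}$ |
| $\Theta_m'$ | $\sqrt T\log\log N$ | $\sqrt T\log\log N$ | $\sqrt T(\log N)^{1/4}$ |

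Consider any regret bound that depends on the policy set only through $N$, $K$, $\mathcal S$, $\mathcal C$, and the $f$-radii, even all of them jointly. To be valid on $\Theta_m'$, it must be loose on $\Theta_m$. The loss is a factor $\Omega(\log\log N)$ in the stochastic regime and $\Omega(\sqrt{\log\log N})$ in the adversarial regime.

## 6. Conclusions and Future Directions

Under full information, assuming i.i.d. losses lowers the minimax regret of a policy set by a factor of at most $O(\sqrt J)$, and this factor is attained. Lower bounds based on stochastic environments are therefore nearly tight on every policy set, though not always up to a constant. The example attaining the gap also shows that the regret depends on the order in which the parts of a message can be decoded, which capacities and radii do not record.

We have not addressed the corresponding comparison under mediator feedback, where the learner's choices affect what is observed. Our comparison also relies on the minimax theorem. An efficient algorithm with adversarial regret $O(\sqrt J\,\mathfrak R_T)$, given only a linear optimization oracle for $\Theta$, would be of interest.

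## Appendix A. Proof of Lemma 1

*(a)* Monotonicity follows by appending zero vectors. Next, $\mathfrak R_1=\frac12\max_z\max_{\theta,\theta'}\langle\theta-\theta',z\rangle=d/2$.

Now repeat each vector of an optimal sequence for $\mathfrak R_T$ exactly $m$ times. The coefficient of $z_t$ becomes a sum $\xi_t$ of $m$ signs, which has the law of $\epsilon_t|\xi_t|$. Jensen's inequality over the $|\xi_t|$ gives $\mathfrak R_{mT}\ge\mathbb E|\xi_1|\,\mathfrak R_T$. Finally, $\mathbb E|\xi_1|\ge\sqrt{m/2}$, and $\mathbb E|\xi_1|=3/2$ when $m=3$.

*(b)* We follow the duality argument of Abernethy et al. (2009). For the lower bound, draw $\ell_t=(\mathbf 1-Z_t)/2$ in advance. Every learner has expected loss $T/2$, while the best policy in hindsight has loss $T/2-h(\sum_tZ_t)/2$. Some realization of the sequence is at least as bad for the learner as the average.

For the upper bound, the learner can round each observed loss vector to $\{0,1\}^K$, independently and without bias. It therefore suffices to consider binary losses. The game is then finite. By the minimax theorem, we may assume that the learner knows the law of the loss sequence, with regret measured against the best policy in hindsight.

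Let $\bar\ell_t$ be the conditional mean of $\ell_t$ given the past, and let $\vartheta_t$ minimize $\langle\theta,\bar\ell_t\rangle$. The expected regret is at most $\mathbb E\,h\big(\sum_t(\bar\ell_t-\ell_t)\big)\le\mathfrak M_T$.

*(c)* For the upper bound, let $\mu$ be the mean loss vector and $\theta^*$ an optimal policy. Let $\vartheta_{t+1}$ minimize the loss under the empirical mean $\hat\mu_t$ of the first $t$ rounds. By symmetrization with an independent copy $(\ell_s')_s$ and by (1),

$$\mathbb E\langle\vartheta_{t+1}-\theta^*,\mu\rangle\le\mathbb E\langle\vartheta_{t+1}-\theta^*,\mu-\hat\mu_t\rangle\le\mathbb E\,h(\mu-\hat\mu_t)\le\frac1t\,\mathbb E\,h\Big(\sum_{s\le t}(\ell_s'-\ell_s)\Big)\le\frac{\mathfrak R_t}t .$$

Part (a) with $m=\lfloor T/t\rfloor$ gives $\mathfrak R_t\le2\sqrt{t/T}\,\mathfrak R_T$. The first round costs at most $d/2=\mathfrak R_1$. The regret is thus at most $\mathfrak R_T+\sum_{t<T}2\mathfrak R_T/\sqrt{tT}\le5\,\mathfrak R_T$.

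For the lower bound, we use the usual hidden-sample argument. Let $n=3T$, and let $z_1,\dots,z_n$ attain $\mathfrak R_n$. Draw signs $\epsilon_1,\dots,\epsilon_n$ once. Set $\ell_t=(\mathbf 1-\epsilon_{I_t}z_{I_t})/2$, where the indices $I_t$ are independent and uniform on $[n]$.

Given the signs, the losses are i.i.d. Averaged over the signs, the optimal policy has expected loss $\frac12-\frac{\mathfrak R_n}{2n}$ per round.

Before round $t$, reveal to the learner the past indices and their signs. The set $U$ of these indices is independent of the signs and has at most $T$ elements. The conditional mean of $\ell_t$ is $\frac12\big(\mathbf 1-\frac1n\sum_{i\in U}\epsilon_iz_i\big)$. The learner's expected loss is therefore at least $\frac12-\frac{\mathfrak R_T}{2n}$.

Hence, for some choice of the signs, the regret is at least $(\mathfrak R_{3T}-\mathfrak R_T)/6\ge\mathfrak R_T/12$. ∎
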